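# A Sharp Width Threshold for Exactly Extracting a Three-Layer ReLU Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Daniely and Granot showed that a slightly perturbed three-layer ReLU network can be reconstructed exactly from membership queries in polynomial time, provided that its top layers have non-zero partial derivatives and its first layer has width $d_1\le d$, where $d$ is the input dimension. We ask how wide the first layer can really be. For a Gaussian first layer and arbitrary perturbed top layers, the answer is $2d$. Below this width we give a polynomial-time algorithm. Above $(2+\epsilon)d$, every algorithm needs exponentially many queries, even if it is told the first layer.

We also determine the shape of the transition. The best success probability attainable with polynomially many queries is $\Pr[\mathrm{Bin}(d_1,\frac12)\le d]+o(1)$, and it is attained in polynomial time. This is the probability that some input switches off the whole first layer. In particular, at $d_1=2d$ about half of the first layers allow efficient exact extraction and about half do not.

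## 1 Introduction

A model extraction attack rebuilds a network from its answers to chosen inputs. Its most demanding form is exact reconstruction, in which the copy must agree with the original on every input.

For two-layer networks, Milli et al. (2019) gave an exact algorithm when the weight vectors are independent, and Chen et al. (2021) gave an approximate one under the Gaussian distribution. Daniely and Granot (2023) reconstructed two-layer networks in general position at any width, and three-layer networks whose first layer is no wider than the input. Rolnick and Kording (2020), Carlini et al. (2020) and Canales-Martínez et al. (2024) developed attacks on deeper networks. The last of these handles expanding layers in experiments, but it is heuristic, and its authors note that a neuron that rarely changes state may be missed.

The condition $d_1\le d$ also appears in Gegenfurtner et al. (2026), who decide in polynomial time whether two generic three-layer networks satisfying it compute the same function. The condition makes the first layer map onto the non-negative orthant, so that the top layers can be examined on their own. With one more neuron, the image of the first layer has measure zero. We know of no polynomial-time guarantee for exact reconstruction from membership queries past this point, and of no lower bound that locates the true limit. We show:

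1. A polynomial-time algorithm that recovers the **first layer, including its signs**, at widths up to nearly $d^2$.
2. A polynomial-time algorithm for **exact reconstruction** when, in addition, the first layer is *neighborly*. Most first layers of width below $2d$ are neighborly.
3. A **matching lower bound**, which locates the threshold at $2d$ and gives the optimal success probability throughout the critical window.

The starting point is a feature of Daniely and Granot's algorithm for the top two layers: it works near the axes of the orthant, and it can be run with queries that have only two non-zero coordinates. So the first layer does not have to be onto. It only has to be able to switch off all but two of its neurons, and a random layer can do this until its width reaches $2d$. Past that width every input activates many neurons, and a second-layer neuron then has exponentially many places to hide.

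## 2 Results

Consider a network

$$
\mathcal N(x)=\langle u,\phi(V\phi(Wx+b)+c)\rangle, \tag{1}
$$

where $W\in\mathbb R^{d_1\times d}$, $V\in\mathbb R^{d_2\times d_1}$, and $\phi$ is the coordinatewise ReLU. Throughout, $d_1>d$. To *reconstruct* $\mathcal N$ is to output a network that agrees with it on all of $\mathbb R^d$. As in Daniely and Granot, queries return exact values and arithmetic on real numbers has unit cost.

We make two assumptions.

- The network is **live**: there is no $x$ at which all second-layer neurons have negative input. This follows from Daniely and Granot's assumption of non-zero partial derivatives.
- The network is **$\delta$-generic**, as defined in Section 3.2. This asks for more than their $\delta$-regularity, but the same perturbation provides it. Adding a uniform number in $[-2^{-d},2^{-d}]$ to each weight gives, with probability at least $1-2^{-d}$, a $\delta$-generic network with $\log(1/\delta)$ polynomial.

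The algorithms are given $\delta$ and an upper bound on the widths. "Polynomial" means polynomial in $d$, this bound, and $\log(1/\delta)$.

### 2.1 Networks with a Wide First Layer

**Theorem 1.** *There is a randomized algorithm that, given oracle access to a live $\delta$-generic network with*

$$
d_1\ln(2d_1d_2)\le d(d-2), \tag{2}
$$

*outputs the first-layer neurons up to order and positive scaling. It is always correct and runs in expected polynomial time.*

Let $w_i$ be the $i$th row of $W$. Call $W$ **neighborly** if for every pair $B\subset[d_1]$ there is $\xi_B\in\mathbb R^d$ with

$$
\langle w_i,\xi_B\rangle=0\ \ (i\in B),\qquad \langle w_i,\xi_B\rangle<0\ \ (i\notin B).
$$

Geometrically, every two rows span a face of the cone generated by all the rows.

**Theorem 2.** *Under the assumptions of Theorem 1, there is an algorithm that decides whether $W$ is neighborly and, if it is, reconstructs the network. It is always correct and runs in expected polynomial time. Its output has the form (1), with $d_1$ first-layer neurons and at most $d_2+2$ second-layer neurons.*

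### 2.2 The Threshold

In the **Gaussian model**, the entries of $W$ and $b$ are independent standard Gaussians. An adversary, who may see them and may use randomness, chooses $V,c,u$ with entries in $[-M,M]$. Each entry of $V,c,u$ is then perturbed by an independent uniform number in $[-2^{-d},2^{-d}]$. The adversary must ensure that the resulting network is live. Put

$$
\pi(d,d_1)=\Pr\left[\mathrm{Bin}(d_1,\tfrac12)\le d\right].
$$

**Theorem 3.** *Fix $\epsilon>0$, and let $d_1$, $d_2$ and $\log M$ be bounded by a fixed polynomial in $d$.*

*(a) There is a polynomial-time algorithm that, against every adversary, reconstructs the network with probability at least*

$$
\pi(d,d_1)-O\!\left(\frac{\log d}{\sqrt d}\right).
$$

*If $d_1\le(2-\epsilon)d$, the probability is $1-e^{-\Omega(d)}$.*

*(b) For every $d_2\ge2$ there is an adversary, with $\log M=O(d)$, against which every algorithm making $Q\ge1$ queries reconstructs the network with probability at most*

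$$
\pi(d,d_1)+O\!\left(\frac{\log d\,\log(dQ)}{\sqrt d}\right).
$$

*If $d_1\ge(2+\epsilon)d$, the probability is at most $Qe^{-\Omega(d)}$. This holds even if the algorithm knows $W,b$ and has unlimited time. The adversary does not look at $W,b$, and its top layers have non-zero partial derivatives.*

Thus at width $d_1=2d+\lambda\sqrt{2d}$ the optimal success probability tends to $\Phi(-\lambda)$, where $\Phi$ is the standard normal distribution function. Polynomial time achieves this limit, and $\exp(o(\sqrt d/\log d))$ queries do not improve on it.

The first-layer hyperplanes cut $\mathbb R^d$ into $\sum_{k\le d}\binom{d_1}{k}$ regions. By symmetry, $\pi(d,d_1)$ is therefore exactly the probability that $Wx+b<0$ for some $x$.

The randomness of the first layer is needed. If the first layer is only perturbed, then any unbounded excess over $d$ rules out a polynomial algorithm.

**Theorem 4.** *For large $d$ and $1\le k\le d$, there is a distribution on networks with $d_1=d+k$, $d_2=2$ and weights of magnitude $O(d)$, with the following property. After each weight is perturbed by an independent uniform number in $[-2^{-d},2^{-d}]$, the top layers have non-zero partial derivatives, and every algorithm making $Q$ queries reconstructs the network with probability at most $Q(k/d)^k$.*

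### 2.3 Novelty of the Results

Several ingredients come from earlier work.

- The scan along the axes of the orthant is due to Daniely and Granot. Telling the layers apart by whether a critical hyperplane bends is used there, in Rolnick and Kording (2020), and in Carlini et al. (2020). The last paper also merges partial observations of one neuron.
- Hiding a bump is the idea behind the worst-case lower bound of Jagielski et al. (2020).
- Our subset-sum step is the lattice method of Lagarias and Odlyzko (1985), with the analysis of Frieze (1986). Andoni et al. (2017) used it to recover signs in phase retrieval.
- The value $2d$ comes from Wendel's theorem (1962). Faces of random cones were studied by Donoho and Tanner (2010), and their expected numbers in the critical window by Godland et al. (2020) and Hug and Schneider (2021).

The new point is that the faces of this cone govern exact extraction in both directions. Two further steps make the connection tight. One is a provable sign recovery for an expanding layer, in which the bend along one first-layer hyperplane identifies the state of the second layer. The other is a dichotomy inside the critical window: with probability $1-o(1)$, a Gaussian layer is either neighborly or has many active neurons at every input.

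## 3 Proofs

### 3.1 Notations and Terminology

Write $n=d_1$. The inputs of the neurons are

$$
z_i(x)=\langle w_i,x\rangle+b_i,\qquad g_j(x)=c_j+\sum_i v_{ji}\phi(z_i(x)).
$$

A neuron is *active* if its input is positive, and its *state* is the sign of its input, with $\operatorname{sgn}0=0$. For $S\subseteq[n]$, put $g_{j,S}=c_j+\sum_{i\in S}v_{ji}z_i$.

A *cell* is the set of points at which no input is zero and the active sets of the two layers are given sets $S$ and $T$. Cells are convex. On a cell, $\mathcal N$ is the affine function $\sum_{j\in T}u_jg_{j,S}$. In a live network, $T\ne\emptyset$ wherever no second-layer input is zero.

### 3.2 General Position Assumption

Let $\theta$ be the vector of all weights, biases included. An integer polynomial in these weights has *complexity at most $\kappa$* if:

- its degree is at most $\kappa$;
- the absolute values of its coefficients sum to at most $2^\kappa$;
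- it can be computed from the variables and the constant $1$ by at most $\kappa$ additions, subtractions and multiplications.

For $0<\delta\le\frac12$, the network is **$\delta$-generic** if $\|\theta\|_\infty\le1/\delta$ and $|f(\theta)|\ge\delta^{\kappa^3}$ for every $\kappa\ge1$ and every non-zero polynomial $f$ of complexity at most $\kappa$.

**Lemma 5.** *Let $q$ be the number of weights, and let $\delta=4^{-d}/(50(q+1)^2(M+1))$. A network from the Gaussian model is $\delta$-generic with probability at least $1-2^{-d}$. The same holds for any network with weights in $[-M,M]$ after all its weights are perturbed.*

The proof is in Appendix A. In Sections 3.2–3.5 the network is live and $\delta$-generic.

Call a quantity *simple* if it is a ratio of two polynomials in the weights, each of polynomial complexity. Rational constants with polynomially many bits are simple. So are sums and products of polynomially many simple quantities, and determinants with simple entries (Berkowitz, 1984). We nest these operations only a bounded number of times. Genericity gives two rules.

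- **Scale rule.** A simple quantity that is not identically zero as a rational function has absolute value between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$.
- **Bias rule.** If the coordinates of $x$ are simple and do not involve the bias of a given neuron, then the input of that neuron at $x$ has absolute value at least $2^{-\mathrm{poly}}$.

The first rule follows from $\delta^{\kappa^3}\le|f(\theta)|\le(2/\delta)^\kappa$. For the second, the input is the bias plus an expression that does not involve it, so it is not identically zero.

In particular, all minors of $W$ and of $(W,b)$ are non-zero. All inputs are $2^{\mathrm{poly}}$-Lipschitz, so an input that is non-zero at a simple point keeps its sign on a ball of radius $2^{-\mathrm{poly}}$. The polynomials in these bounds do not depend on the network, so the algorithm can use them to choose its step sizes.

**Lemma 6.** *Let $\ell=\{a+te:t\in\mathbb R\}$, where $a$ and $e$ are simple and involve only $W,b$. Suppose that $g_j(x^*)=0$ for some $x^*\in\ell$. Then $x^*$ is simple. Moreover, on a ball of radius $2^{-\mathrm{poly}}$ around $x^*$, every other neuron has non-zero input, except for first-layer neurons whose input vanishes on all of $\ell$.*

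*Proof.* Let $S$ be the first-layer active set at $x^*=a+t^*e$. Since $a$ does not involve $c_j$, we have $g_{j,S}(a)\ne0$. Hence the slope of $g_{j,S}$ along $\ell$ is non-zero, and

$$
t^*=-\frac{g_{j,S}(a)}{\sum_{i\in S}v_{ji}\langle w_i,e\rangle}.
$$

This quantity is simple and involves no second-layer bias other than $c_j$. So the bias rule applies to the other second-layer neurons. Also, $t^*$ is a non-constant function of $c_j$. Thus $z_k(x^*)=z_k(a)+t^*\langle w_k,e\rangle$ is identically zero only if both $z_k(a)$ and $\langle w_k,e\rangle$ are. The scale rule finishes the proof. ∎

### 3.3 Scanning a Segment

We use the standard bisection procedure for a function $f$ computed by a ReLU network. Divide a segment into $2^K$ equal parts. At a grid point $x$, the local affine function is obtained from the values $f(x)$ and $f(x+\eta e_l)$, where the $e_l$ are the standard basis vectors.

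SCAN compares the affine functions at the two ends of the segment. If they are equal, it stops. If they differ and the ends are adjacent grid points, it outputs the later function minus the earlier one, which we call a *jump*. Otherwise it recurses on both halves. Suppose that:

1. the closed $\eta$-ball around each grid point lies in a cell;
2. different cells carry different affine functions;
3. between adjacent grid points, at most one neuron has a zero input, and only once.

Then SCAN outputs exactly the jumps at the changes of state along the segment. Indeed, by the second condition and convexity, it discards an interval only if the interval lies in one cell. If there are $m$ changes of state, it visits $O(1+mK)$ grid points.

### 3.4 Reconstruction of the First Layer – Proof of Theorem 1

Put $\hat z_i=z_i/w_{i1}$, $\hat w_i=w_i/w_{i1}$ and $s_i=\operatorname{sgn}w_{i1}$. We first find the functions $\hat z_i$ and then the signs $s_i$. This suffices, since $s_i\hat z_i=z_i/|w_{i1}|$.

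#### 3.4.1 Finding the hyperplanes

Consider the plane spanned by $e_1,e_2$. If $S\not\subseteq\{i\}$, then the lines $\{g_{j,S}=0\}$ and $\{z_i=0\}$ in this plane meet at a simple point, because the determinant

$$
\sum_{k\in S}v_{jk}(w_{k1}w_{i2}-w_{k2}w_{i1})
$$

is a non-zero polynomial. Choose an integer $\rho=2^{\mathrm{poly}}$ such that all these points satisfy $|x_2|<\rho$. Let $\ell_\pm=\{te_1\pm\rho e_2:t\in\mathbb R\}$.

Every zero of an input on $\ell_\pm$ is a simple point, and no other input vanishes within distance $2^{-\mathrm{poly}}$ of it. For a second-layer neuron this is Lemma 6. For a first-layer neuron $i$, the zero involves only $w_i,b_i$, and the bias rule applies. Near its zero, the vanishing input is affine and non-constant along the line.

We can therefore choose a rational segment of each line that contains all the zeros, and then a polynomial $K$ for which the third condition of SCAN holds. The bias rule at the grid points gives $\eta=2^{-\mathrm{poly}}$ for the first condition. The second condition holds because the constant term

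$$
\sum_{j\in T}u_j\Big(c_j+\sum_{i\in S}v_{ji}b_i\Big)
$$

is a different polynomial for each pair $(S,T)$ with $T\neq\emptyset$. Each line has at most $n+(n+1)d_2$ changes of state, so both scans take polynomial time.

A jump is either $\pm\big(\sum_{j\in T}u_jv_{ji}\big)z_i$ with $T\ne\emptyset$, or $\pm u_jg_{j,S}$ with $S\ne\emptyset$. Normalize each jump so that the coefficient of $x_1$ is $1$. The normalized $z_i$ and $g_{j,S}$ are all distinct: their constant terms are distinct rational functions, as one sees by differentiating with respect to the biases.

We claim that the functions found on both lines are exactly the $\hat z_i$. Each $\hat z_i$ is found on both, since $w_{i1}\ne0$. Suppose that $g_{j,S}$ is found at points $x_+\in\ell_+$ and $x_-\in\ell_-$. Then the first layer has the same non-zero states at both points. Choose $i$ with $S\not\subseteq\{i\}$. By the choice of $\rho$, the function $z_i$ vanishes between $x_+$ and $x_-$, a contradiction.

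#### 3.4.2 Local readings

For $T\subseteq[d_2]$, put

$$
\alpha_i^T=|w_{i1}|\sum_{j\in T}u_jv_{ji}.
$$

Wherever the second-layer active set is $T$, we have

$$
\mathcal N(x)=\sum_{j\in T}u_jc_j+\frac12\sum_i\alpha_i^T\big(|\hat z_i(x)|+s_i\hat z_i(x)\big). \tag{3}
$$

By the scale rule, $\alpha_i^T\ne0$ for $T\ne\emptyset$, and $|\alpha_i^T|\ne|\alpha_i^{T'}|$ for $T\ne T'$. So one coefficient serves as a fingerprint of $T$.

Let $x$ be a simple point that involves only $W,b$. Let $I=\{i:z_i(x)=0\}$, so that $|I|\le d$, and let $T$ be the second-layer active set at $x$. On a ball of radius $2^{-\mathrm{poly}}$ around $x$, only the neurons in $I$ change state. For $i\in I$, choose a simple vector $h_i$ with $\langle\hat w_i,h_i\rangle=1$ and $\langle\hat w_k,h_i\rangle=0$ for $k\in I\setminus\{i\}$. For small $\eta=2^{-\mathrm{poly}}$, equation (3) gives

$$
\mathcal N(x+\eta h_i)+\mathcal N(x-\eta h_i)-2\mathcal N(x)=\eta\,\alpha_i^T.
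$$

Likewise, the numbers $(\mathcal N(x+\eta e_l)-\mathcal N(x-\eta e_l))/(2\eta)$ are the coordinates of

$$
\Gamma^T(x)=\frac12\sum_i\alpha_i^T\big(\operatorname{sgn}\hat z_i(x)+s_i\big)\hat w_i. \tag{4}
$$

We call $\big((\alpha_i^T)_{i\in I},\Gamma^T(x)\big)$ the *reading* at $x$. It costs $O(d)$ queries.

#### 3.4.3 Collecting coefficients

Fix the neuron $p$ whose sign we want. A *full record* consists of a set $J\ni p$ of size $n-d+1$, a point $x$, and the values

$$
\alpha_i^T/\alpha_p^T\ \ (i\in J),\qquad \Gamma^T(x)/\alpha_p^T,
$$

all for the same non-empty set $T$. The set $T$ itself need not be known. One reading gives at most $d$ coefficients, so in general we must combine readings.

For a set $I$ of $d$ first-layer neurons, let $x_I$ be the point where their inputs vanish. We keep a table indexed by fingerprints, initially empty, and repeat the following round.

> **Algorithm 1: one round of collecting coefficients**
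>
> 1. Order $[n]\setminus\{p\}$ uniformly at random as $k_1,\dots,k_{n-1}$. For $t=0,\dots,n-d$, let $I_t=\{p,k_{t+1},\dots,k_{t+d-1}\}$ and take the reading at $x_{I_t}$.
> 2. If all readings give the same value of $\alpha_p$, return a full record made from them.
> 3. Otherwise choose $t$ such that the values at $x_{I_t}$ and $x_{I_{t+1}}$ differ. Bisect the segment between these points polynomially many times, always keeping a half whose ends give different values of $\alpha_p$.
> 4. Subtract the readings at the two final ends. Divide the difference by its $\alpha_p$ entry, and store it, with one of the ends, under the absolute value of that entry.
> 5. If the coefficients stored under one fingerprint cover at least $n-d+1$ indices, return a full record made from them.

*Correctness.* In step 2, all readings have the same non-empty $T$, and the sets $I_t$ cover $[n]$. So they contain a full record.

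In step 3, put $I=I_t\cap I_{t+1}$. The bisection points are simple and involve only $W,b$. At an interior bisection point, the vanishing first-layer inputs are exactly those in $I$. For a neuron outside $I_t\cup I_{t+1}$ this is the bias rule, and each of the two remaining neurons vanishes at exactly one end of the segment. Hence readings can be taken at all these points.

The final ends $x',x''$ have different second-layer active sets, so some $g_j$ vanishes between them. After polynomially many bisections, both ends lie in the ball given by Lemma 6. So their first-layer states agree, and their second-layer active sets differ only in $j$. The difference of the readings is therefore

$$
\pm\big((\alpha_i^{\{j\}})_{i\in I},\ \Gamma^{\{j\}}(x')\big).
$$

Step 4 removes the unknown sign and files the result under $|\alpha_p^{\{j\}}|$, which identifies $j$. Thus step 5 returns a full record with $T=\{j\}$.

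*Number of rounds.* At the start of a round, let $C_j$ be the set of indices stored for neuron $j$. Since we have not stopped, $|C_j|\le n-d$. If $C_j$ is non-empty then it contains $p$, and so it misses at least $d$ of the other indices.

Each set $I_t\cap I_{t+1}$ consists of $p$ and a uniformly random set of $d-2$ other indices. It is contained in a given $C_j$ with probability at most $(1-d/n)^{d-2}$. By (2), the probability that this happens for some $t$ and $j$ is at most

$$
nd_2\,e^{-d(d-2)/n}\le\tfrac12.
$$

Otherwise the round either returns a record or enlarges some $C_j$. There can be at most $nd_2$ enlargements, so the expected number of rounds is at most $2(nd_2+1)$.

#### 3.4.4 Identifying signs

Take a full record. There are $d-1$ indices outside $J$. Let $h$ be the vector of signed maximal minors of the matrix $(\hat w_k)_{k\notin J}$. Then $\langle\hat w_k,h\rangle=0$ for $k\notin J$, and $\langle\hat w_i,h\rangle\ne0$ for $i\in J$. The numbers

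$$
\beta_i=\frac{\alpha_i^T}{\alpha_p^T}\langle\hat w_i,h\rangle\qquad(i\in J)
$$

are known. By (4), so is

$$
\sum_{i\in J}s_i\beta_i=\frac{2\langle\Gamma^T(x),h\rangle}{\alpha_p^T}-\sum_{i\in J}\beta_i\operatorname{sgn}\hat z_i(x).
$$

This is a subset-sum problem. The following standard lemma, proved in Appendix B, solves it.

**Lemma 7.** *Let $\beta_1,\dots,\beta_k$ be reals of magnitude at most $1/\eta$. Suppose that $|\sum_i m_i\beta_i|\ge\eta$ for every non-zero $m\in\mathbb Z^k$ with $\|m\|_\infty\le4^{k+1}$. Given $\eta$, the $\beta_i$, and $\sum_i s_i\beta_i$ for some $s\in\{\pm1\}^k$, one can find $s$ in time $\mathrm{poly}(k,\log(1/\eta))$.*

To verify the hypothesis, note that $\sum_i m_i\beta_i$ is simple. Choose $i$ with $m_i\ne0$ and $j\in T$. In $\alpha_p^T\sum_l m_l\beta_l$, viewed as a polynomial in $u$ and $V$, the coefficient of $u_jv_{ji}$ is $\pm m_iw_{i1}\langle\hat w_i,h\rangle\ne0$. The scale rule therefore gives the hypothesis with $\eta=2^{-\mathrm{poly}}$.

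This recovers $s_p$. Repeating the procedure for every $p$ proves Theorem 1. ∎

### 3.5 Reconstruction of the Top Two Layers – Proof of Theorem 2

By Theorem 1 we know the map $y(x)=\big(\phi(z_i(x))/|w_{i1}|\big)_{i\in[n]}$. We have $\mathcal N(x)=F(y(x))$, where

$$
F(y)=\sum_j u_j\phi(f_j(y)),\qquad f_j(y)=c_j+\sum_i v_{ji}|w_{i1}|\,y_i .
$$

#### 3.5.1 Simulating sparse queries

Fix a pair $B$. Parametrize the common kernel of its two rows as $\{R\zeta:\zeta\in\mathbb R^{d-2}\}$, with a simple matrix $R$ of full column rank. Let $A$ have the rows $s_i\hat w_i^\top R$ for $i\notin B$. A vector $\xi_B$ exists if and only if the system $A\zeta\le-\mathbf 1$ is feasible.

The matrix $A$ has full column rank, since $W$ does. So if the system is feasible it has a vertex solution. This solution is simple, and hence satisfies $\|\zeta\|_\infty\le\rho'$ for a known integer $\rho'=2^{\mathrm{poly}}$. Round $A$ to a rational matrix $\tilde A$ with entrywise error at most $1/(3d\rho')$, and solve the rational linear program

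$$
\tilde A\zeta\le-\tfrac23\mathbf 1,\qquad\|\zeta\|_\infty\le\rho'.
$$

It is feasible if $\xi_B$ exists. Conversely, any solution satisfies $A\zeta\le-\frac13\mathbf 1$ and gives $\xi_B=R\zeta$. Thus we can decide neighborliness, and find all the $\xi_B$, in polynomial time.

Now let $y\ge0$ be supported on $B$. Solve the two equations $s_i\hat z_i(x_0)=y_i$ for $i\in B$. Adding a positive multiple of $\xi_B$ to $x_0$ preserves these equations and decreases all other first-layer inputs. We can compute a multiple that makes them all negative. The resulting point $x$ has $y(x)=y$, so one query to $\mathcal N$ returns $F(y)$.

#### 3.5.2 Scanning the axes

Run SCAN on $F$ along each positive axis, from the origin outward. Its queries have the form $te_i$ or $te_i+\eta e_l$, so they can all be simulated.

The zeros of the $f_j$ on the $i$th axis are at $t=-c_j/(v_{ji}|w_{i1}|)$. These are simple and distinct. Hence a segment of length $2^{\mathrm{poly}}$ contains all the positive ones, and a grid of step $2^{-\mathrm{poly}}$ separates them. The $f_j$ are non-zero at rational grid points, and different active sets $T$ give different constant terms $\sum_{j\in T}u_jc_j$. So the three conditions of SCAN hold, with $K$ and $\log(1/\eta)$ polynomial.

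Let $\Lambda$ be the affine function of $F$ at the origin, which SCAN computes. Put $\sigma_j=-\operatorname{sgn}c_j$. Since $\phi(t)=t+\phi(-t)$,

$$
F=\Lambda+\sum_j u_j\phi(\sigma_jf_j).
$$

If $f_j$ vanishes on no positive axis, then all its coefficients have the sign of $c_j$, and its term is zero on the orthant. Otherwise SCAN outputs the jump $\Delta_j=\sigma_ju_jf_j$, which is the same on every axis that $f_j$ crosses. We have $\Delta_j(0)=-u_j|c_j|$. So different neurons give different jumps, and $\chi_\Delta=-\operatorname{sgn}\Delta(0)$ equals $\operatorname{sgn}u_j$ for $\Delta=\Delta_j$. On the whole orthant, therefore,

$$
F=\phi(\Lambda)-\phi(-\Lambda)+\sum_\Delta\chi_\Delta\,\phi(\chi_\Delta\Delta),
$$

where $\Delta$ ranges over the distinct jumps found. Composing with $y(x)$ proves Theorem 2. ∎

### 3.6 Random First Layers – Proof of Theorem 3(a)

Define the *minimal activity* of a first layer by

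$$
\mu(W,b)=\min_x\#\{i:z_i(x)>0\}.
$$

A neighborly layer has $\mu=0$. The next lemma, proved in Appendix B, shows that a Gaussian layer which is not neighborly usually has large $\mu$.

**Lemma 8.** *Let $W,b$ have independent standard Gaussian entries, and fix $\epsilon>0$.*

1. *If $n\le3d$, then $W$ is neighborly with probability at least $\pi(d,n)-O(\log d/\sqrt d)$.*
2. *If $n\le3d$ and $1\le r\le n$, then $\Pr[\mu\le r]\le\pi(d,n)+O(r\log d/\sqrt d)$.*
3. *If $n\le(2-\epsilon)d$, then $W$ is neighborly with probability $1-e^{-\Omega(d)}$.*
4. *If $n\ge(2+\epsilon)d$, then $\Pr[\mu\le\gamma n]\le e^{-\Omega(d)}$ for some $\gamma=\gamma(\epsilon)>0$.*

If $n>3d$, then $\pi(d,n)=e^{-\Omega(d)}$ and Theorem 3(a) is trivial. If $n\le3d$, then (2) holds for large $d$. Run the algorithm of Theorem 2 with the $\delta$ of Lemma 5. Stop it after twice the bound on its expected running time, and try up to $d$ times. Lemma 5 and parts 1 and 3 of Lemma 8 give the stated probabilities. ∎

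### 3.7 Hiding a Neuron – Proofs of Theorems 3(b) and 4

Both constructions start from the same top layers. Before perturbation, the first $d_2-1$ second-layer neurons have all incoming weights, biases and output weights equal to $1$. The last neuron has output weight $-1$ and input

$$
g(x)=C-L\sum_{i\in I}\phi(z_i(x))-\sum_{i\notin I}\phi(z_i(x)), \tag{5}
$$

where $L\ge1$ and $I$ is a random set. After perturbation, the first neurons are still always active, and the incoming weights of the last neuron are at most $-\frac12$. So the network is live, and its top layers are strictly increasing in every coordinate.

From now on $g$ denotes the perturbed input. Write $\mathcal N=\mathcal N_0+u_*\phi(g)$.

**Lemma 9.** *Condition on the first layer and on $\mathcal N_0$. Suppose that $\Pr[g(x)>0]\le\nu$ for every fixed $x$. For any algorithm with $Q$ queries, the probability that $g$ is positive somewhere and the algorithm reconstructs $\mathcal N$ is at most $Q\nu$.*

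*Proof.* Fix the algorithm's randomness and run it on $\mathcal N_0$. This fixes its queries and its output. With probability at least $1-Q\nu$, none of these queries has $g>0$, and then the run on $\mathcal N$ gives the same output. If $g$ is positive somewhere, this output is correct for at most one value of $u_*$. But $u_*$ has a continuous distribution and is independent of $g$. ∎

*Proof of Theorem 3(b).* In (5), let $I$ be a uniformly random $d$-subset of $[n]$, and put

$$
C=2n4^d,\qquad \tau=2^{-d}/n,\qquad L=(C+1)/\tau.
$$

We first show that $g$ is positive at the point $x_I$. The vector $(x_I,1)$ spans the kernel of a $d\times(d+1)$ Gaussian matrix, so the line it spans is uniformly distributed. A coordinate of a uniform unit vector in $\mathbb R^{d+1}$ has density $O(\sqrt d)$. Hence $\|(x_I,1)\|\le2^d$, except with probability $O(\sqrt d\,2^{-d})$. The other rows are independent of $x_I$, so Markov's inequality then gives $\sum_{i\notin I}|z_i(x_I)|\le n4^d$, except with probability $2^{-d}$. In that case

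$$
g(x_I)\ge C-\tfrac12-\tfrac32n4^d>0.
$$

Next we show that a fixed query rarely activates $g$. If $z_i(x)>\tau$ for some $i\in I$, then

$$
g(x)\le C+\tfrac12-(L-\tfrac12)\tau<0.
$$

Suppose that $\mu(W,b-\tau\mathbf 1)>r$. Then every $x$ has at least $r+1$ indices with $z_i(x)>\tau$, and $I$ avoids them all with probability at most $(1-d/n)^{r+1}$. The laws of $b$ and $b-\tau\mathbf 1$ are within total variation distance $n\tau=2^{-d}$. By Lemma 9, the success probability is at most

$$
\Pr[\mu(W,b)\le r]+Q(1-d/n)^{r+1}+O(\sqrt d\,2^{-d}). \tag{6}
$$

If $n\ge(2+\epsilon)d$, take $r=\lfloor\gamma n\rfloor$. By part 4 of Lemma 8, (6) is at most $Qe^{-\Omega(d)}$.

For the general bound we may assume $\log Q\le\sqrt d$, as otherwise it is trivial. The case $n>3d$ then follows from the exponential bound. If $n\le3d$, take $r=\lceil\log_{3/2}(dQ)\rceil$. The middle term of (6) is at most $1/d$, and part 2 of Lemma 8 bounds the first term. ∎

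*Proof of Theorem 4.* Split the coordinates into $k$ blocks, each of size at least $\lfloor d/k\rfloor$. A block $D$ gets $|D|+1$ first-layer neurons, with inputs $1+x_i$ for $i\in D$ and $1-\sum_{i\in D}x_i$. These inputs average to $1$. Form $I$ by omitting one uniformly random neuron from each block, and use (5) with $C=4n$ and $L=20n$.

Consider the point where the unperturbed inputs in $I$ vanish. Its coordinates have magnitude at most $d$, and the omitted inputs there sum to $n$. The unperturbed value of $g$ is $3n$, so the perturbed value is positive for large $d$.

Now suppose that $g(x)>0$. Then every perturbed first-layer input is at most $9n$. The linear parts in each block sum to zero, so some unperturbed input is at least $1+\|x\|_\infty/d$. The perturbation changes each input by at most $2^{-d}(1+d\|x\|_\infty)$. For large $d$ it follows that $\|x\|_\infty\le18nd$, and hence that the change is at most $\frac14$.

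So every block has a neuron whose perturbed input is at least $\frac34$. Such a neuron cannot belong to $I$, or $g(x)$ would be negative. Thus, given the first layer, a fixed $x$ can activate $g$ for at most one of the at least $(d/k)^k$ choices of $I$. Apply Lemma 9. ∎

## 4 Discussion and Social Impact

For a typical first layer, exact extraction remains efficient well after the layer stops being onto. It becomes hard when the layer can no longer be switched off. The obstacle at that point is not the first layer itself, which Theorem 1 recovers at much larger widths. It is a second-layer neuron that no efficient search can activate.

The results have limits. The algorithm relies on exact answers and very small steps, so it is not a practical attack on floating-point models. The lower bounds concern exact reconstruction with adversarially chosen top layers. They do not say that a fully random network is hard to extract, or that a useful approximate copy is hard to make. A wide first layer should therefore not be regarded as protection against model theft. The lower bounds do matter for auditing: past width $2d$, a single neuron can carry behavior that black-box queries will not reveal, even when the first layer is public.

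We leave two questions open. Is $d_1=d+O(1)$ tractable for every perturbed first layer? What is the corresponding threshold for four-layer networks?

## A Generic Networks

*Proof of Lemma 5.* Order the weights with the first layer first. In both models, each weight has conditional density at most $2^d$ given the earlier ones. We claim that for a non-zero integer polynomial $f$ of degree at most $\kappa$, and $0<\eta\le1$,

$$
\Pr\big[|f(\theta)|<\eta^\kappa\big]\le2^{d+1}\kappa\eta. \tag{7}
$$

We use induction on the number of variables. A non-zero constant has magnitude at least $1$. Otherwise, let the last variable occurring in $f$ have degree $k$. Its leading coefficient is a non-zero integer polynomial of degree at most $\kappa-k$ in the earlier variables. By induction, this coefficient has magnitude at least $\eta^{\kappa-k}$, except with probability $2^{d+1}(\kappa-k)\eta$. Given the earlier variables, the last one is within $\eta$ of one of the $k$ complex roots with probability at most $2^{d+1}k\eta$. Factoring $f$ in the last variable proves (7).

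The number of polynomials of complexity at most $\kappa$ is at most

$$
\big(3(q+\kappa)^2\big)^\kappa\le\big(3(q+1)^2\big)^{\kappa^2}.
$$

Apply (7) with $\eta=\delta^{\kappa^2}$, and put $a=3(q+1)^2\delta\le\frac12$. The probability that some polynomial violates the definition is at most

$$
2^{d+1}\sum_{\kappa\ge1}\kappa a^{\kappa^2}\le2^{d+3}a\le2^{-d-1}.
$$

Finally, the perturbed weights have magnitude at most $M+1\le1/\delta$. By Markov's inequality, some Gaussian weight exceeds $1/\delta$ in magnitude with probability at most $q\delta\le2^{-d-1}$. ∎

## B Proofs of Lemmas

*Proof of Lemma 7.* Put $\beta_0=-\sum_{i\ge1}s_i\beta_i$ and $H=2^{k/2}(k+2)$. Let $K$ be the least power of two greater than $(k+2)H/\eta$. Consider the lattice in $\mathbb Z^{k+2}$ with basis $(e_i,\lfloor K\beta_i\rfloor)$ for $i=0,\dots,k$. The floors can be computed by binary search.

The lattice vector with coefficients $(1,s)$ has last coordinate of magnitude at most $k+1$, so its norm is at most $k+2$. In a lattice of rank $k+1$, the algorithm of Lenstra, Lenstra and Lovász (1982) finds in polynomial time a non-zero vector at most $2^{k/2}$ times longer than the shortest one. It therefore returns a vector of norm at most $H$. Its coefficients $m_0,\dots,m_k$ have magnitude at most $H$. Accounting for the rounding,

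$$
K\Big|\sum_{i\ge1}(m_i-m_0s_i)\beta_i\Big|=K\Big|\sum_{i\ge0}m_i\beta_i\Big|\le(k+2)H<K\eta.
$$

Since $|m_i-m_0s_i|\le2H\le4^{k+1}$, the hypothesis forces $m_i=m_0s_i$ for all $i\ge1$. Hence $m_0\ne0$ and $s_i=m_i/m_0$. ∎

Lemma 8 uses two classical results. Below, a Gaussian matrix has independent standard Gaussian entries, and $\mathrm{Bin}(m)$ stands for $\mathrm{Bin}(m,\frac12)$.

**Wendel's theorem (1962).** *For an $m\times D$ Gaussian matrix $G$, the events "$G\xi<0$ for some $\xi$" and "$G\xi\le0$ for some $\xi\ne0$" agree almost surely. Their probability is $\Pr[\mathrm{Bin}(m-1)\le D-1]$.*

For a non-empty compact set $X$ of unit vectors, let $\omega(X)=\mathbb E\max_{x\in X}\langle \mathbf g,x\rangle$, where $\mathbf g$ is a standard Gaussian vector. The unit sphere $\mathbb S^{t-1}$ satisfies $t/\sqrt{t+1}\le\omega(\mathbb S^{t-1})\le\sqrt t$.

**Gordon's min–max inequality (1988), combined with Gaussian concentration.** *Let $X,Y$ be non-empty compact sets of unit vectors with $\omega(Y)\ge\omega(X)$, and let $A$ be a Gaussian matrix of matching dimensions. Then*

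$$
\Pr\Big[\min_{x\in X}\max_{y\in Y}\langle Ax,y\rangle\le0\Big]\le e^{-(\omega(Y)-\omega(X))^2/2}.
$$

The next lemma says that a few extra dimensions give full control over a few constraints. It uses the principle, developed by Gordon and by Amelunxen et al. (2014), that one size parameter of a cone decides which random subspaces meet it.

**Lemma 10.** *Let $G\in\mathbb R^{n\times D}$ and $Z\in\mathbb R^{t\times D}$ be independent Gaussian matrices, and let $1\le r\le\min(n,t/16)$. For $B\subseteq[n]$, let $G_B$ consist of the rows indexed by $B$, and put*

$$
\mathcal C_B=\{\xi:(G\xi)_i\le0\text{ for all }i\notin B\}.
$$

*With probability at least $1-n^re^{-t/32}$, every $B$ of size $r$ satisfies*

$$
\mathcal C_B\cap\ker Z\ne\{0\}\quad\Longrightarrow\quad G_B\,\mathcal C_B=\mathbb R^r.
$$

*Proof.* Fix $B$ and condition on the rows outside it. We may assume that $\mathcal C_B\ne\{0\}$. Let $\Omega$ be the set of unit vectors in $\mathcal C_B$.

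If $\omega(\Omega)\le\sqrt t/2$, apply Gordon's inequality to $Z$, with $X=\Omega$ and $Y=\mathbb S^{t-1}$. Since $\omega(Y)\ge\frac34\sqrt t$, the premise of the implication holds with probability at most $e^{-t/32}$.

If $\omega(\Omega)>\sqrt t/2$, apply it to $G_B^\top$, with $X=\mathbb S^{r-1}$ and $Y=\Omega$. Here $\omega(X)\le\sqrt t/4$. Except with probability $e^{-t/32}$, every unit vector then has positive inner product with some point of $G_B\mathcal C_B$. A convex cone with this property is all of $\mathbb R^r$.

A union bound over $B$ finishes the proof. ∎

*Proof of Lemma 8.* We may assume that $d$ is large. Each point probability of $\mathrm{Bin}(n-1)$ is $O(1/\sqrt d)$. Hence, for every integer $a$,

$$
\Pr[\mathrm{Bin}(n-1)\le d+a]=\pi(d,n)+O\big((|a|+1)/\sqrt d\big). \tag{8}
$$

*Part 1.* Apply Lemma 10 with $G=W$, $r=2$ and $t=\lceil96\ln n\rceil$. Its conclusion fails with probability at most $1/n$. The restriction of $W$ to $\ker Z$ is an $n\times(d-t)$ Gaussian matrix. So with probability $\Pr[\mathrm{Bin}(n-1)\le d-t-1]$ there is $\xi_0\in\ker Z$ with $W\xi_0<0$.

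Suppose that $\xi_0$ exists and that the conclusion of Lemma 10 holds. The vector $\xi_0$ lies in every $\mathcal C_B$. So for each pair $B$ there is $\xi_1\in\mathcal C_B$ with $W_B\xi_1=-W_B\xi_0$. Then $\xi_B=\xi_0+\xi_1$ has inner product zero with the rows in $B$ and negative inner product with all other rows. Thus $W$ is neighborly, and (8) gives the bound.

*Part 2.* Apply Lemma 10 with $t=\lceil32(r+1)\ln n\rceil$ and $D=d+1+t$. Again its conclusion fails with probability at most $1/n$. Let the columns of $U$ be an orthonormal basis of $\ker Z$, chosen as a function of $Z$. The matrix $GU$ is Gaussian, so we may take $(W,b)=GU$.

If $\mu\le r$, then there are $x$ and a set $B$ of size $r$ such that the non-zero vector $U(x,1)$ lies in $\mathcal C_B\cap\ker Z$. When the conclusion of Lemma 10 holds, some $\xi\in\mathcal C_B$ then has $G_B\xi=-\mathbf 1$. This $\xi$ is non-zero and satisfies $G\xi\le0$. By Wendel's theorem,

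$$
\Pr[\mu\le r]\le\Pr[\mathrm{Bin}(n-1)\le d+t]+1/n,
$$

and (8) gives the bound.

*Part 3.* For a fixed pair $B$, the other rows restricted to $\ker W_B$ form an $(n-2)\times(d-2)$ Gaussian matrix. So $\xi_B$ fails to exist with probability $\Pr[\mathrm{Bin}(n-3)>d-3]$. By Hoeffding's inequality this is $e^{-\Omega(d)}$. Take a union bound over the pairs.

*Part 4.* Let $r=\lfloor\gamma n\rfloor$. If $\mu\le r$, then some $n-r$ rows of $(W,b)$ are non-positive on a common non-zero vector. Hence

$$
\Pr[\mu\le r]\le\binom nr\Pr[\mathrm{Bin}(n-r-1)\le d].
$$

For all sufficiently small $\gamma$, Hoeffding's inequality bounds the last probability by $e^{-c_\epsilon n}$, where $c_\epsilon>0$ depends only on $\epsilon$. Choose $\gamma$ so that also $\gamma\ln(e/\gamma)\le c_\epsilon/2$. Then $\binom nr\le e^{c_\epsilon n/2}$, and the product is at most $e^{-c_\epsilon n/2}$. ∎
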